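# On the Estimation of the Heavy–Tail Exponent from Slowly Mixing and from Sorted Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max–spectrum theory of Stoev and Michailidis assumes that a time series is finitely dependent and that the maximum of $m$ consecutive observations approaches a Fréchet law at rate $m^{-\beta}$. We keep the second assumption and ask how much dependence it can bear. If the strong mixing coefficients are $O(k^{-\kappa})$, the minimax rate for the tail exponent is $n^{-\beta/(2\beta+1)}$, as for independent data, exactly when $\kappa\ge\beta/(1+\beta)$. Below this threshold it is $n^{-\kappa/(1+\kappa)}/\ln n$, and with no mixing assumption it is $1/\ln n$. For every $\kappa>0$, a median version of the max–spectrum is optimal.

We also determine what is lost by sorting the data. For $\beta\le1$, no function of the order statistics has a better rate than $1/\ln n$, even over $4$–dependent series.

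## 1 Introduction

A positive random variable $X$ has a Pareto–type tail with exponent $\alpha>0$ if, for some $\sigma_0>0$,
$$
\mathbb P\{X>x\}\sim\sigma_0^\alpha x^{-\alpha},\qquad x\to\infty. \tag{1.1}
$$
For independent observations, the accuracy with which $\alpha$ can be estimated is well understood. If the relative error in (1.1) is $O(x^{-\alpha\beta})$, the best rate is $n^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984), and the estimator of Hill (1975) attains it. Drees (2001) and Novak (2014) sharpened the lower bound. Carpentier and Kim (2015) and Boucheron and Thomas (2015) treated unknown $\beta$.

For time series, the literature gives sufficient conditions for asymptotic normality. Hsing (1991) and Drees (2000) deal with order statistics, and Bücher and Segers (2018) with block maxima. Bücher and Zhou (2021) compare the two approaches. The minimax lower bounds known to us come from independent data, and so say nothing about the cost of dependence.

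Our starting point is the work of Stoev and Michailidis (2010), cited below as SM. They extend the max–spectrum of Stoev, Michailidis and Taqqu (2006) to finitely dependent series. Their second–order condition concerns the law of the *block maxima* instead of the marginal law. They argue for their method on the grounds that maxima of long blocks are nearly independent, and that sorting discards the time order. These two arguments suggest two questions.

1. Under such a condition, how much dependence can any estimator tolerate?
2. Does the time order carry information about $\alpha$ that the order statistics lack?

We answer both by finding the minimax rates. The main tool is Lemma 5.1. It constructs a sequence of any length whose maxima over intervals have exactly the laws they would have in an i.i.d. sample from one distribution, although with high probability the sequence is an i.i.d. sample from another.

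Section 2 introduces the models and the estimators, and Section 3 contains the two main theorems. Section 4 shows that the tolerance for dependence disappears if the second–order condition is placed on the marginal law. The technical proofs are in the Appendix.

## 2 Block maxima and tail exponent estimators

Let $X=\{X(t)\}_{t\in\mathbb Z}$ be positive and strictly stationary. Put
$$
M_m:=\max_{1\le t\le m}X(t),\qquad \Lambda_m(y):=-\frac1m\ln\mathbb P\{M_m\le y\}.
$$
The strong mixing coefficient $a_X(k)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(X(t),t\le0)$ and $E'\in\sigma(X(t),t\ge k)$.

Fix $\beta>0$, $\kappa\ge0$ and $A\ge A_0$, where $A_0\ge2$ is an absolute constant that arises in the proof of Theorem 3.2.

**Condition 2.1.** Relation (1.1) holds with $\alpha\in[1/A,A]$, and for some $c_X\in[1/A,A]$,
$$
|y^\alpha\Lambda_m(y)-c_X|\le A\,(m^{-\beta}+y^{-\alpha\beta}),\qquad m\ge1,\ y>0. \tag{2.1}
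$$

**Condition 2.2.** $a_X(k)\le Ak^{-\kappa}$ for all $k\ge1$.

Let $\mathcal P(\beta,\kappa)$ be the class of series satisfying both conditions. With $y=m^{1/\alpha}x$, relation (2.1) is the first condition in Section 3.1 of SM, with $c_1(x)=A(1+x^{-\alpha\beta})$. Condition 2.2 is vacuous when $\kappa=0$.

**Definition 2.1.** A sequence $r_n$ is the *minimax rate* over a class $\mathcal P$ if the following two statements hold.

(a) There are estimators $\hat\alpha_n$, based on $X(1),\dots,X(n)$, such that $\hat\alpha_n-\alpha=O_P(r_n)$ uniformly over $\mathcal P$.

(b) There is $c>0$ such that, for all large $n$, every estimator satisfies $\sup_{\mathcal P}\mathbb P\{|\hat\alpha_n-\alpha|\ge cr_n\}\ge1/4$.

The *minimax rate for sorted data* is defined in the same way, allowing only functions of the order statistics.

We always prove (b) by Le Cam's two–point argument. Suppose that two members of $\mathcal P$ have exponents $\delta$ apart, and that the laws of the available data are at total variation distance $d_{TV}\le1/2$. Then, under one of the two, any given estimator errs by at least $\delta/2$ with probability at least $1/4$.

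Consider the dyadic block maxima
$$
D(j,k):=\max_{1\le i\le2^j}X(2^j(k-1)+i),\qquad 1\le k\le n_j:=\lfloor n/2^j\rfloor .
$$
The max–spectrum at scale $j$ is the mean of $\log_2D(j,k)$ over $k$. We use instead the lower sample median $\widetilde Y_j$ of these numbers, and for $j_1<j_2$ we set
$$
\widehat H(j_1,j_2):=\frac{\widetilde Y_{j_2}-\widetilde Y_{j_1}}{j_2-j_1},\qquad \hat\alpha(j_1,j_2):=1/\widehat H(j_1,j_2). \tag{2.2}
$$

We also need a crude estimator of the type studied by de Haan and Resnick (1980). By (2.1), for each $x>0$ we have $\mathbb P\{M_n^\alpha\le nx\}-e^{-c_X/x}\to0$ uniformly over $\mathcal P(\beta,0)$. Hence, uniformly over that class,
$$
\ln n/\ln M_n=\alpha+O_P(1/\ln n). \tag{2.3}
$$

Below, $c$ and $C$ are positive constants depending at most on $A$, $\beta$ and $\kappa$.

## 3 Minimax properties

### 3.1 The optimal rate (for time–ordered data)

The effect of dependence is measured by
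$$
\eta_n:=n^{-\kappa/(1+\kappa)}.
$$
For $\kappa<1$, this order is familiar from laws of large numbers under strong mixing (Rio, 1995). The first proposition shows that dependence adds an error of at most this order to the median max–spectrum, at every scale.

**Proposition 3.1.** *Let $0\le\kappa<1$, $X\in\mathcal P(\beta,\kappa)$ and $\mu_X:=\alpha^{-1}\log_2(c_X/\ln2)$. For $1\le j\le\log_2n$ and $0<u\le1$,*
$$
\mathbb P\{|\widetilde Y_j-j/\alpha-\mu_X|>u\}\le\frac Cu\Big(2^{-j\beta}+\sqrt{2^j/n}+\eta_n\Big).
$$

The second shows that dependence can disguise the exponent even when all block maxima are exactly Fréchet.

**Proposition 3.2.** *Let $\kappa\ge0$. For every $n\ge2$ there are $\delta\in[c\eta_n/\ln n,\,1/4]$, $c_X\in[1/2,1]$ and a positive stationary series $X$ such that:*

*(i) $\mathbb P\{M_m\le y\}=\exp\{-mc_Xy^{-(1-\delta)}\}$ for all $m\ge1$ and $y>0$;*

*(ii) $a_X(k)\le k^{-\kappa}$ for all $k\ge1$;*

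*(iii) the law of $(X(1),\dots,X(n))$ is within total variation distance $1/2$ of that of an i.i.d. sample from $F_0(x):=e^{-1/x}$.*

Both are proved in the Appendix. Together they give the main result.

**Theorem 3.1.** *For all $\beta>0$ and $\kappa\ge0$, the minimax rate over $\mathcal P(\beta,\kappa)$ is*
$$
r_n=\begin{cases}n^{-\beta/(2\beta+1)},&\kappa\ge\beta/(1+\beta),\\[2pt] n^{-\kappa/(1+\kappa)}/\ln n,&\kappa<\beta/(1+\beta).\end{cases}
$$
*For $\kappa>0$ it is attained by an estimator of the form (2.2).*

**Proof.** *Upper bound.* The case $\kappa=0$ is (2.3). Let $\kappa>0$. Since $\alpha\in[1/A,A]$, it suffices to bound $\widehat H-1/\alpha$.

Suppose that $\kappa\ge\beta/(1+\beta)$. The classes decrease in $\kappa$, so we may assume equality. Then $\eta_n=n^{-\beta/(2\beta+1)}$. Take $j_1=\lceil(\log_2n)/(2\beta+1)\rceil$ and $j_2=j_1+1$. At both scales, all three terms in Proposition 3.1 are $O(r_n)$, which gives the claim.

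Suppose that $0<\kappa<\beta/(1+\beta)$, and take
$$
j_1=\lceil\log_2\eta_n^{-1/\beta}\rceil,\qquad j_2=\lfloor\log_2(n\eta_n^2)\rfloor .
$$
At both scales, all three terms are $O(\eta_n)$. Moreover,
$$
j_2-j_1=\Big(1-\frac{\kappa(2\beta+1)}{(1+\kappa)\beta}\Big)\log_2n+O(1),
$$
and the coefficient of $\log_2n$ is positive. The intercept $\mu_X$ cancels in (2.2), so $\widehat H-1/\alpha=O_P(\eta_n/\ln n)$ uniformly.

*Lower bound.* An i.i.d. series with law $F_0$ belongs to $\mathcal P(\beta,\kappa)$ and has exponent $1$. The series of Proposition 3.2 also belongs to this class, and has exponent $1-\delta$. The two–point argument gives the lower bound $\eta_n/\ln n$, for every $\kappa$.

The lower bound $n^{-\beta/(2\beta+1)}$ is that of Hall and Welsh. To obtain it in our class, take $F$ from Lemma 5.3 with $x_0=n^{1/(2\beta+1)}$ and $\delta=\varepsilon x_0^{-\beta}$, where $\varepsilon=\min\{\beta/2,1/8\}$. By part (c) of the lemma, an i.i.d. series with law $F$ is in $\mathcal P(\beta,\kappa)$. By part (a) and Pinsker's inequality, $d_{TV}(F^{\otimes n},F_0^{\otimes n})\le\sqrt{13}\,\varepsilon<1/2$. $\Box$

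**Remarks**

1. *(On the threshold.)* Since $\beta/(1+\beta)<1$, the rate for independent data survives mixing coefficients that are not summable. For comparison, Bücher and Segers (2018) prove asymptotic normality with $k$ blocks of length $b$ when $k^{1+\omega}a_X(b)\to0$ for some $\omega>0$. At the optimal block length, that assumption requires $\kappa>2\beta$.

2. *(On the logarithm.)* Below the threshold, dependence can displace the max–spectrum by $\eta_n$, but the slope is measured across a number of scales proportional to $\ln n$. Proposition 3.2 shows that the resulting gain cannot be improved.

3. *(On the role of $\beta$.)* The series in Proposition 3.2 satisfies (2.1) with zero on the right–hand side. Thus no strengthening of that bound removes the term $\eta_n/\ln n$.

4. *(On the scope.)* Our choice of scales uses $\beta$ and $\kappa$, and we do not treat adaptation to them. Optimality is claimed only for the median version of the max–spectrum.

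### 3.2 The optimal rate (for sorted data)

For independent data, the order statistics are sufficient. Under Condition 2.1, however, sorting costs as much as abandoning every assumption on the dependence.

**Theorem 3.2.** *Let $0<\beta\le1$, and let $\mathcal P_4(\beta)$ be the class of $4$–dependent series satisfying Condition 2.1. The minimax rate over $\mathcal P_4(\beta)$ is $n^{-\beta/(2\beta+1)}$, while the minimax rate for sorted data is $1/\ln n$.*

**Proof.** The class $\mathcal P_4(\beta)$ is contained in $\mathcal P(\beta,1)$ and contains the two i.i.d. series used above. This proves the first assertion. Relation (2.3) gives the upper bound for sorted data.

For the lower bound, we build two series whose large values come in clusters. We trade three singletons and one triple for three pairs. This changes the number of clusters, which governs the block maxima. It changes neither the number of large values nor the number of pairs within clusters.

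*Step 1: the two series.* Put $p=1/50$, $T=\ln n$ and $\delta=1/(50(T+1))$. For $\theta\in\mathbb R$, let
$$
\lambda_0(\theta)=pe^{-\theta},\qquad\lambda_1(\theta)=pe^{-\theta+\delta(\theta-T)} .
$$
Consider the probability densities $\phi(u)=(1+2u+3u^2)/3$ and $\psi(u)=3(1-u)^2$ on $[0,1]$. Let $(w_1,w_2,w_3)=(3,-3,1)$ and $h=(\lambda_0-\lambda_1)_+*\phi$. For $i=1,2,3$, define functions on $(0,\infty)$ by
$$
\nu_i^0=\tfrac13\,\lambda_0*\psi,\qquad \nu_i'=\nu_i^0-w_ih,\qquad \nu_i^1=\nu_i'+\tfrac13(\lambda_1-\lambda_0)_+*\psi .
$$
The convolutions are taken on $\mathbb R$ and then restricted. For $\theta>0$ we have $\lambda_0*\psi\ge\lambda_0$ and
$$
0\le h(\theta)\le e\,\delta\,(T+1-\theta)_+\lambda_0(\theta)\le\lambda_0(\theta)/18. \tag{3.1}
$$
So all nine functions are at least $\lambda_0/6$. Also, for $s=0,1$,
$$
\sum_i\int_0^\infty\nu_i^s\le e\int_0^\infty(\lambda_0\vee\lambda_1)\le3p .
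$$

A *cluster of size $i$ at $\theta$* consists of the points $\theta+U_1,\dots,\theta+U_i$, where the $U$'s are independent and uniform on $[0,1]$. Under hypothesis $s\in\{0,1\}$, a random cluster has size $i$ and location in $d\theta$ with probability $\nu_i^s(\theta)\,d\theta$. With the remaining probability it is empty.

Let $\xi_t$ be independent fair bits, and call $t$ a *start* if $(\xi_t,\xi_{t+1},\xi_{t+2})=(1,0,0)$. Starts are at least $3$ apart. Give each start $t$ an independent random cluster. If it has size $i\ge1$, let $X(t),\dots,X(t+i-1)$ be the exponentials of its points. At all other times put $X(t)=W_t$, where the $W_t$ are independent of everything else and i.i.d. with $\mathbb P\{W_t\le y\}=e^{1-1/y}$ on $(0,1]$. The resulting series is stationary and $4$–dependent.

*Step 2: Condition 2.1.* The maximum of $i$ uniform variables has density $iu^{i-1}$, and
$$
\tfrac13\sum_i iu^{i-1}=\phi(u),\qquad\sum_i w_i\,iu^{i-1}=\psi(u).
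$$
Therefore, under hypothesis $s$, the largest point of a random cluster has density $\lambda_s*\phi*\psi$ on $(1,\infty)$. Put $\alpha=1-s\delta$. For $y\ge e$, the probability that a random cluster has a point above $\ln y$ is then exactly $8c_Xy^{-\alpha}$, for a constant $c_X\in[p/16,p]$. Each $\nu_i^s$ is a multiple of $e^{-\alpha\theta}$ for $\theta>T+1$, so (1.1) holds.

Let $y\ge e$ and $v=-\ln(1-8c_Xy^{-\alpha})$, so that $v\le-\ln(1-3p)$. Let $S_m$ count the starts in $[1,m]$. At most one cluster straddles each end of $[1,m]$, so
$$
\big|\ln\mathbb P\{M_m\le y\}-\ln\mathbb Ee^{-vS_m}\big|\le v .
$$
Split $S_m$ by residues modulo $3$ into three sums of independent indicators. The inequalities of Jensen, Hölder and Hoeffding give
$$
0\le\ln\mathbb Ee^{-v(S_m-m/8)}\le3mv^2/8 .
$$
Hence
$$
|\Lambda_m(y)-v/8|\le v/m+3v^2/8 .
$$
It follows that $|y^\alpha\Lambda_m(y)-c_X|\le C(m^{-1}+y^{-\alpha})$. Since $\beta\le1$, this gives (2.1) for $y\ge e$.

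For $y<e$ we have $\mathbb P\{M_m\le y\}\ge(1-3p)^{m+2}\,\mathbb P\{W_1\le y\}^m$, so $\Lambda_m(y)\le C/y$. This gives $|y^\alpha\Lambda_m(y)-c_X|\le Cy^{-\alpha\beta}$ once $n$ is so large that $\delta\le\alpha\beta$. All constants in this step are absolute, and they determine $A_0$. Thus both series belong to $\mathcal P_4(\beta)$.

*Step 3: the sorted samples.* Let $\Xi$ be the multiset of logarithms of those observations among $X(1),\dots,X(n)$ that exceed $1$. Given $\Xi$, the other observations are independent copies of $W_1$ under both hypotheses. It therefore suffices to compare the two laws of $\Xi$.

Condition on the bits, and let $S$ be the number of starts in $[1,n-2]$. At most two further starts affect the sample. Ignoring them costs at most $6p$ in total variation.

The number of nonempty clusters among the remaining $S$ is binomial, with success probability $q\le3p$. We use the bound $d_{TV}(\mathrm{Bin}(S,q),\mathrm{Po}(Sq))\le q$ of Barbour and Hall (1984). It shows that, under hypothesis $s$, the conditional law of $\Xi$ is within $9p$ of the Poisson cluster law $\Pi(S\nu^s)$ defined before Lemma 5.4.

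The law $\Pi(S\nu^1)$ is obtained from $\Pi(S\nu')$ by adding independent clusters. Their expected number is at most
$$
n\int(\lambda_1-\lambda_0)_+=\frac{p\delta}{1-\delta}\le\delta .
$$
Finally, Lemma 5.4 with $K=Sp/6$, together with (3.1), gives
$$
d_{TV}\big(\Pi(S\nu^0),\Pi(S\nu')\big)\le\frac{C\delta}{\sqrt S}\int_0^{T+1}(T+1-\theta)e^{\theta/2}\,d\theta\le C\delta\sqrt{n/S}.
$$
Since $S/n\to1/8$ in probability, the two laws of $\Xi$ are at distance at most $18p+o(1)<1/2$. The two exponents differ by $\delta\ge c/\ln n$, and the two–point argument completes the proof. $\Box$

**Remark.** Theorem 3.2 covers the Hill estimator and all its variants based on order statistics, including those that choose the threshold from the sorted sample. As in SM, the model imposes no rate of convergence in (1.1) itself. The next section considers such a rate.

## 4 On second–order conditions for the marginal law

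For i.i.d. data, (2.1) is equivalent to the Hall–type condition
$$
|y^\alpha\Lambda_1(y)-c_X|\le Ay^{-\alpha\beta},\qquad y>0. \tag{4.1}
$$
For time series the two conditions behave differently. Let $\mathcal M(\beta,\kappa)$ be defined like $\mathcal P(\beta,\kappa)$, with (4.1) in place of (2.1).

**Proposition 4.1.** *Over $\mathcal M(\beta,\kappa)$, the lower bound (b) of Definition 2.1 holds with*
$$
r_n=n^{-\beta\kappa/((2\beta+1)\kappa+1)} .
$$
*In particular, the rate for independent data is unattainable for every finite $\kappa$, and for $\kappa=0$ no estimator is uniformly consistent.*

**Proof.** Take $F$ from Lemma 5.3 with $x_0=r_n^{-1/\beta}$ and $\delta=\varepsilon r_n$, where $\varepsilon$ is small. Use the cycle construction of Section 5.1 with $\eta=1-F_0(x_0)\le1/x_0$. Let $\ell=(x_0/C_\kappa)^{1/\kappa}$ if $\kappa>0$, with $C_\kappa$ as in Lemma 5.2, and let $\ell=n$ if $\kappa=0$.

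Let $X^\circ$ be independent of the cycles, with marginal law $F_0$ conditioned on $(0,x_0]$. On each exceptional cycle let $X$ be constant. Draw this constant from $F_0$ conditioned on $(x_0,\infty)$ for the first series, and from $F$ conditioned on $(x_0,\infty)$ for the second.

The two series have marginal laws $F_0$ and $F$. By Lemmas 5.2 and 5.3(c), both belong to $\mathcal M(\beta,\kappa)$ for large $n$. They differ only in the constants on exceptional cycles, and on average at most $\eta(1+n/\ell)$ such cycles meet $[1,n]$. The Kullback–Leibler divergence between the two samples is therefore at most
$$
(1+n/\ell)\,\mathrm{KL}(F\|F_0)\le Cx_0^{2\beta+1}\cdot26\,\delta^2/x_0=26\,C\varepsilon^2 .
$$
For small $\varepsilon$, Pinsker's inequality and the two–point argument apply. $\Box$

## 5 Appendix

### 5.1 Sequences with prescribed laws of maxima

The laws of the counts in single intervals do not characterize a Poisson process (Moran, 1967). The next lemma is a quantitative statement of this kind for maxima. Its point is that the hypotheses do not involve the length $L$. The proof uses recursive splitting at the maximum, known as the Cartesian tree (Vuillemin, 1980).

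**Lemma 5.1.** *Let $0<\eta<1$, and let $F$ and $G$ be distribution functions on $(0,\infty)$ with densities $f$ and $g$. Suppose that*
$$
G\ge F\qquad\text{and}\qquad g\ge(1-\eta/3)f .
$$
*Then for every $L\ge1$ there is a probability law $Q_L$ on $(0,\infty)^L$ with the following property. If $Z$ has law $(1-\eta)F^{\otimes L}+\eta Q_L$, then*
$$
\mathbb P\Big\{\max_{i\in J}Z_i\le x\Big\}=G(x)^{|J|}
$$
*for every interval $J\subset\{1,\dots,L\}$ and every $x>0$.*

**Proof.** Throughout, intervals are nonempty sets of consecutive integers in $I_0:=\{1,\dots,L\}$. Let $k(I)\in\{0,1,2\}$ be the number of points of $I_0\setminus I$ adjacent to $I$. Write $I'\to I$ if $I'\supsetneq I$ and either $\min I'=\min I$ or $\max I'=\max I$. In that case there is exactly one point of $I'$ whose removal leaves $I$ as one of the pieces.

A *splitting scheme* builds a vector as follows. The interval $I_0$ is born at level $\infty$. An interval born at level $y$ dies at a finite level $z\le y$. One of its coordinates then receives the value $z$, and the nonempty pieces on either side of that coordinate are born at level $z$. An interval is *alive at $x$* if it is born above $x$ and dies at or below $x$.

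The intervals that are born and contain a given $J$ form a chain, and the last of them dies at the level $\max_JZ$. Hence, in any splitting scheme,
$$
\mathbf 1\{\max_JZ\le x\}=\sum_{I\supset J}\mathbf 1\{I\text{ is alive at }x\}. \tag{5.1}
$$

Consider the scheme obtained by splitting an i.i.d. $G$ sample recursively at its maxima. An interval is born exactly when all its neighbours exceed its maximum. So $I$ is alive at $x$ with probability $v_I^G(x)$, and it dies at a prescribed coordinate, at a level in $dz$, with probability $s_I^G(z)\,dz$, where
$$
v_I^G:=G^{|I|}(1-G)^{k(I)},\qquad s_I^G:=g\,G^{|I|-1}(1-G)^{k(I)} .
$$
The sub–probability laws of its birth and death levels are
$$
\mathsf b_I^G(dz)=\mathbf 1\{I=I_0\}\,\delta_\infty(dz)+\sum_{I'\to I}s_{I'}^G(z)\,dz,\qquad \mathsf d_I^G(dz)=|I|\,s_I^G(z)\,dz . \tag{5.2}
$$
By the definition of being alive and by (5.1), for $x\ge0$,
$$
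\mathsf b_I^G(x,\infty]-\mathsf d_I^G(x,\infty]=v_I^G(x),\qquad\sum_{I\supset J}v_I^G(x)=G(x)^{|J|}. \tag{5.3}
$$
The same relations hold for $F$.

Now set $v_I:=(v_I^G-(1-\eta)v_I^F)/\eta$, and define $s_I$, $\mathsf b_I$ and $\mathsf d_I$ by the same combination. Its coefficients sum to one, so (5.2) and the first identity in (5.3) hold without superscripts.

Integrating the hypothesis on the densities gives $1-G\ge(1-\eta/3)(1-F)$. Since $G\ge F$, $k(I)\le2$ and $(1-\eta/3)^3\ge1-\eta$, we obtain
$$
v_I\ge0,\qquad s_I\ge0 .
$$
Thus $\mathsf b_I$ and $\mathsf d_I$ are positive measures. They have equal mass because $v_I(0)=0$, and $\mathsf b_I$ stochastically dominates $\mathsf d_I$ because $v_I\ge0$. The quantile coupling therefore gives a Markov kernel $K_I(y,dz)$, carried by $\{z\le y\}$, such that $\mathsf b_IK_I=\mathsf d_I$.

Define a new splitting scheme. An interval $I$ born at level $y$ dies at a level drawn from $K_I(y,\cdot)$, at an independent and uniformly chosen coordinate. Let $Q_L$ be the law of the resulting vector.

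By (5.2) and downward induction on $|I|$, the birth and death levels of $I$ in this scheme have laws $\mathsf b_I$ and $\mathsf d_I$. So $I$ is alive at $x$ with probability $v_I(x)$. Relations (5.1) and (5.3) now give
$$
Q_L\{\max_JZ\le x\}=\sum_{I\supset J}v_I(x)=\frac{G(x)^{|J|}-(1-\eta)F(x)^{|J|}}{\eta}.\qquad\Box
$$

We pass from vectors to stationary series by a *cycle construction*. Let $(\zeta_t,X^\circ(t))$, $t\in\mathbb Z$, be i.i.d. pairs, where $\zeta_t\in\{0,1\}$ and $\mathbb P\{\zeta_t=1\}=1/\ell$. A *cycle* begins at each time with $\zeta_t=1$ and ends just before the next such time.

Independently of these pairs and of the other cycles, each cycle is declared *exceptional* with probability $\eta$. On an exceptional cycle, $X$ is a freshly drawn vector whose law depends only on the length of the cycle. On all other cycles, $X=X^\circ$.

**Lemma 5.2.** *The series $X$ is stationary, and it agrees with $X^\circ$ on $[1,n]$ with probability at least $1-\eta(1+n/\ell)$. Moreover,*
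$$
a_X(k)\le5\eta\,e^{-k/(2\ell)}\le C_\kappa\,\eta\,(\ell/k)^\kappa,\qquad C_\kappa:=5\sup_{u>0}u^\kappa e^{-u/2}.
$$

**Proof.** The expected number of cycles meeting $[1,n]$ is at most $1+n/\ell$. This gives the probability bound.

Attach to each time $t$ a coin and a random seed, to be used if a cycle begins at $t$. Then $X$ is a shift–equivariant function of an i.i.d. sequence $\omega$, so it is stationary.

Let $\omega'$ be an independent copy of $\omega$, and put $r=\lfloor k/2\rfloor$. The sequences $\omega^-=(\omega_{\le r},\omega'_{>r})$ and $\omega^+=(\omega'_{\le r},\omega_{>r})$ are independent, and each has the law of $\omega$.

The sequences $\omega$ and $\omega^-$ produce the same $(X(t))_{t\le0}$ unless the cycle containing $0$ is exceptional and no cycle begins in $[1,r]$. Similarly, $\omega$ and $\omega^+$ produce the same $(X(t))_{t\ge k}$ unless no cycle begins in $[r+1,k]$ and the cycle containing $r$ is exceptional for one of the two. Therefore
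$$
a_X(k)\le3\eta(1-1/\ell)^r\le5\eta\,e^{-k/(2\ell)}.\qquad\Box
$$

**Proof of Proposition 3.2.** Let $\varepsilon=\min\{1/8,\,2^{-\kappa}/C_\kappa\}$, and put
$$
x_0=n^{1/(1+\kappa)},\qquad\eta=\varepsilon\eta_n=\frac{\varepsilon x_0}n,\qquad\delta=\frac{\eta}{3(1+2\ln x_0)} .
$$
Take $F$ and $G$ from Lemma 5.3, and set $c_X=x_0^{-\delta}\in[1/2,1]$. Since $F(x_0)=G(x_0)$, part (b) of that lemma shows that the two laws, conditioned on $(0,x_0]$, satisfy the hypotheses of Lemma 5.1. Let $Q_L$ be the laws it provides, and let $Q_0$ be the law of the empty vector.

Apply the cycle construction with $X^\circ$ i.i.d. from $F$ and $\zeta_t=\mathbf 1\{X^\circ(t)>x_0\}$. Then $1/\ell=1-e^{-1/x_0}$, so $x_0\le\ell\le2x_0$. On an exceptional cycle of length $L+1$, draw the first entry from $G$ conditioned on $(x_0,\infty)$. Independently, draw the vector of the other $L$ entries from $Q_L$.

(i) Since $F=G$ on $[x_0,\infty)$, the positions and values of the observations above $x_0$ are distributed as in an i.i.d. $G$ sequence. So $\mathbb P\{M_m\le y\}=G(y)^m$ for $y\ge x_0$.

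For $y<x_0$, the event $\{M_m\le y\}$ requires that no cycle begin in $[1,m]$, which has probability $G(x_0)^m$. Given such a configuration of cycles, $[1,m]$ lies inside the non–initial part of one cycle. By Lemma 5.1, the conditional probability of $\{M_m\le y\}$ is $(G(y)/G(x_0))^m$. This proves (i).

(ii) We have $\eta\ell^\kappa\le2^\kappa\varepsilon\le1/C_\kappa$, so Lemma 5.2 applies.

(iii) By Lemma 5.2, the law of the sample is within $\eta(1+n/\ell)\le2\varepsilon$ of $F^{\otimes n}$. By Lemma 5.3(a) and Pinsker's inequality,
$$
d_{TV}(F^{\otimes n},F_0^{\otimes n})\le(13\,n\delta^2/x_0)^{1/2}\le2\varepsilon .
$$
The sum of the two distances is at most $1/2$. $\Box$

### 5.2 Auxiliary results

**Proof of Proposition 3.1.** Put $b=2^j$, and let $\widehat F_j$ be the empirical distribution function of $D(j,1),\dots,D(j,n_j)$. We first show that, for every $y$,
$$
\mathbb E\big|\widehat F_j(y)-\mathbb P\{M_b\le y\}\big|\le C\big(\sqrt{b/n}+\eta_n\big). \tag{5.4}
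$$

Let $\ell=n^{1/(1+\kappa)}$ and $q=\lceil\ell/b\rceil$. Collect the blocks into consecutive groups of $q$ blocks, the last group possibly shorter. Let $q_i$ be the size of group $i$, and let $V_i$ be the sum over that group of the centered indicators of $\{D(j,k)\le y\}$. Put $\mathcal F_i=\sigma(X(t),t\le iqb)$.

By the definition of $a_X$,
$$
\mathbb E\big|\mathbb E(V_i\mid\mathcal F_{i-2})\big|\le2q_i\,a_X(qb)\le2Aq_i\eta_n .
$$
The variables $V_i-\mathbb E(V_i\mid\mathcal F_{i-2})$ with indices of the same parity are orthogonal. Their second moments are at most
$$
\mathbb EV_i^2\le q_i\Big(1+2\sum_{k=1}^{q-2}a_X(kb)\Big)\le Cq_i\big(1+\ell^{1-\kappa}/b\big).
$$
Therefore
$$
\mathbb E\Big|\sum_iV_i\Big|\le C\sqrt{n_j(1+\ell^{1-\kappa}/b)}+2An_j\eta_n .
$$
Divide by $n_j\ge n/(2b)$ and use $\ell^{1-\kappa}/n=\eta_n^2$. This gives (5.4).

For $|v|\le1$, put $y_v=2^{j/\alpha+\mu_X+v}$ and $\Phi(v)=\exp\{-2^{-\alpha v}\ln2\}$. By (2.1),
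$$
|\mathbb P\{M_b\le y_v\}-\Phi(v)|\le Cb^{-\beta}.
$$
Also $\Phi(u)\ge1/2+cu$ and $\Phi(-u)\le1/2-cu$. If $|\widetilde Y_j-j/\alpha-\mu_X|>u$, then $\widehat F_j(y_u)<1/2$ or $\widehat F_j(y_{-u})\ge1/2$. Hence $|\widehat F_j(y_v)-\Phi(v)|\ge cu$ for $v=u$ or for $v=-u$. Markov's inequality and (5.4) complete the proof. $\Box$

**Lemma 5.3.** *Let $x_0\ge1$, $0<\delta\le1/4$ and $\alpha=1-\delta$. Define*
$$
F_0(x)=e^{-1/x},\qquad G(x)=\exp\{-x_0^{-\delta}x^{-\alpha}\},\qquad F=\min\{F_0,G\},
$$
*with densities $f_0$, $g$ and $f$. Thus $F=F_0$ on $(0,x_0]$ and $F=G$ on $[x_0,\infty)$. Then:*

*(a) $\mathrm{KL}(F\|F_0)\le26\,\delta^2/x_0$;*

*(b) $g\ge\big(1-\delta(1+2\ln x_0)\big)f$;*

*(c) if $\delta\le(\beta/2)x_0^{-\beta}$, then $x_0^{-\delta}\in[1/2,1]$ and $|-y^\alpha\ln F(y)-x_0^{-\delta}|\le y^{-\alpha\beta}$ for all $y>0$.*

**Proof.** With $u=1/x$ and $u'=u(x/x_0)^\delta$, we have
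$$
\frac{g(x)}{f_0(x)}=(1-\delta)\,\frac{u'e^{-u'}}{ue^{-u}} .
$$

(a) For $x=x_0e^z$ with $z>0$, we have $0\le u'-u\le\delta z$. So this ratio lies in $[1-\delta,e^{\delta z}]$. Bounding the divergence by the $\chi^2$ distance gives
$$
\mathrm{KL}(F\|F_0)\le\frac{\delta^2}{x_0}\int_0^\infty(1+z)^2e^{z/2}e^{-z}\,dz=\frac{26\,\delta^2}{x_0}.
$$

(b) Only $x<x_0$ matters, and there $u'\le u$. If $u'\ge1$, the ratio is at least $1-\delta$, because $ue^{-u}$ decreases on $[1,\infty)$. If $u'<1$, then $x>1/x_0$, and the ratio is at least $(1-\delta)u'/u\ge(1-\delta)x_0^{-2\delta}$. Both bounds imply (b).

(c) The first claim follows from $\delta\ln x_0\le1/(2e)$. For the second, note that $-y^\alpha\ln F(y)=(y\wedge x_0)^{-\delta}$. Since $\delta\le\alpha\beta$, convexity of the exponential function gives, for $y<x_0$,
$$
0\le y^{-\delta}-x_0^{-\delta}\le(x_0/y)^\delta-1\le\frac{\delta}{\alpha\beta}(x_0/y)^{\alpha\beta}\le y^{-\alpha\beta}.\qquad\Box
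$$

Let $\nu=(\nu_1,\nu_2,\nu_3)$ be nonnegative integrable functions on $(0,\infty)$. Take a Poisson process of sizes $i$ and locations $\theta$ with intensity $\nu_i(\theta)\,d\theta$. At each of its points, draw an independent cluster as in the proof of Theorem 3.2. We write $\Pi(\nu)$ for the law of the union of these clusters, regarded as a multiset. The last lemma uses the convolution method of Le Cam (1960).

**Lemma 5.4.** *Suppose that $\nu$ and $\nu'=\nu-(3,-3,1)h$ are nonnegative and integrable, and that $\nu_1(\theta)\wedge\nu_1'(\theta)\ge Ke^{-\theta}$ for some $K>0$ and all $\theta>0$. Then*
$$
d_{TV}\big(\Pi(\nu),\Pi(\nu')\big)\le12\,K^{-3/2}\int_0^\infty|h(\theta)|\,e^{3\theta/2}\,d\theta .
$$

**Proof.** The finite signed measures on finite multisets form a commutative Banach algebra, with the variation norm and with convolution induced by union. Its unit $\mathbf 1$ is the point mass at the empty multiset. Let $P_\theta$ be the law of a single uniform point of $[\theta,\theta+1]$. Then
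$$
\Pi(\nu)=\exp\Big\{\sum_{i=1}^3\int\nu_i(\theta)\,(P_\theta^{\,i}-\mathbf 1)\,d\theta\Big\}.
$$
For $0\le t\le1$, put $\Pi_t=\Pi((1-t)\nu+t\nu')$. The identity $3(z-1)-3(z^2-1)+(z^3-1)=(z-1)^3$ gives
$$
\frac{d}{dt}\Pi_t=-\int h(\theta)\,(P_\theta-\mathbf 1)^3\,\Pi_t\,d\theta .
$$

Let $R$ be the law of a Poisson process on $(0,\infty)$ with intensity $\rho(z)=Ke^{-z}/3$. By the lower bound on $\nu_1$ and $\nu_1'$, the measure $\Pi_t$ is the product of $R^3$ and a probability measure. Hence
$$
\|(P_\theta-\mathbf 1)^3\,\Pi_t\|\le\|(P_\theta-\mathbf 1)R\|^3 .
$$

By Mecke's formula, the density of $P_\theta R$ with respect to $R$ at a multiset $\Xi$ is $\sum_{z\in\Xi}\mathbf 1_{[\theta,\theta+1]}(z)/\rho(z)$. Under $R$, this sum has mean $1$ and variance
$$
\int_\theta^{\theta+1}\frac{dz}{\rho(z)}=\frac{3(e-1)e^\theta}{K}.
$$
The Cauchy–Schwarz inequality now gives $\|(P_\theta-\mathbf 1)R\|^3\le12\,K^{-3/2}e^{3\theta/2}$. Integrating over $\theta$ and $t$ completes the proof. $\Box$
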